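# The Minimax Rate of Model-Based Adversarial Imitation Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to logarithmic factors, how well an expert can be imitated from $N$ demonstrations and $K$ reward-free episodes, given a reward class $\mathcal R$ and a model class $\mathcal P$. Let $L_R$ and $L_P$ be the log-sizes of these classes, $d_E$ the eluder dimension, and $\sigma_E^2$ the variance of the expert's return. For $N\gtrsim L_R$, the minimax imitation gap is

$$\sigma_E\sqrt{L_R/N}+\sqrt{\min\{\sigma_E^2,L_P/N\}\,v}+v,\qquad v=\min\{1,\ L_P/N,\ d_EL_P/K\}.$$

The upper bound improves the second-order guarantee of Li, Zhou and Zhang (2026). In particular, it shows that $O(\sigma_E^2L_R\epsilon^{-2}+(L_R+L_P)\epsilon^{-1})$ demonstrations suffice **without any interaction**, with no dependence on the horizon or the eluder dimension. The lower bound covers every $K$ and supplies the dependence on $\log|\mathcal R|$ that they left open.

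## 1 Introduction

In imitation learning (IL), an agent must match an expert's performance without seeing rewards. Behavioral cloning (BC) fits the expert's actions and pays for the size of a policy class. Adversarial imitation learning (AIL) matches the expert's return on a class of rewards, and usually interacts with the environment to learn how to achieve those returns.

The strongest guarantee we know for AIL with a general model class is that of MB-AIL (Li et al., 2026, Theorem 5.1). If $\sigma^2$ bounds the return variance of the learner's policies, its average regret is

$$\tilde O\Big(\sigma_E\sqrt{\tfrac{L_R}{N}}+\tfrac{L_R}{N}+\sigma\sqrt{\tfrac{d_EL_P+L_R}{K}}+\tfrac{d_EL_P+L_R}{K}+\tfrac1{\sqrt K}\Big).\tag{1}$$

Here the interaction cost does not fall as demonstrations accumulate. The accompanying lower bound on $K$ contains a factor $e^{-N}$, so it vanishes after logarithmically many demonstrations. This leaves the following question.

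> *Given $N$ demonstrations, how much interaction does imitation require?*

We answer it up to logarithmic factors. Our contributions are as follows.

- **An offline bound.** With $K=0$ we obtain a gap of $O(\sigma_E\sqrt{L_R/N}+(L_R+L_P)/N)$. The unknown dynamics cost only a lower-order term, even for stochastic, suboptimal experts in stochastic environments.
- **A sharper regret bound.** For all $N$ and $K$, we remove $1/\sqrt K$ and the terms involving $L_R/K$ from (1), and replace $\sigma^2$ by $\min\{\sigma_E^2,L_P/N\}$.
- **A matching lower bound.** Each term of the rate in the abstract is necessary, including the product $d_EL_P$.

These results are statistical. The algorithm is not claimed to be computationally efficient, and its policies may depend on the history.

**Notation.** We write $[n]=\{1,\dots,n\}$, and $a\lesssim b$ if $a\le Cb$ for an absolute constant $C$. The symbol $\tilde O$ hides logarithmic factors. The squared Hellinger distance is $\mathbb H^2(\mu,\nu)=\sum(\sqrt\mu-\sqrt\nu)^2$, and $[x]_\gamma$ is $x$ clipped to $[-\gamma,\gamma]$.

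## 2 Related Works

**Theoretical Understanding in Imitation Learning.** Xu et al. (2024) analyze AIL with general function approximation. Li et al. (2026) obtain horizon-free, second-order bounds, building on Wang et al. (2024). Zhou et al. (2026) prove fast rates for a regularized objective, which differs from the gap studied here.

In the offline setting, Foster et al. (2024a) give second-order bounds for BC when the expert lies in a known policy class. Chang et al. (2021) combine a reward class with a pessimistic learned model, whose error enters at a square-root rate. Rajaraman et al. (2020) obtain a $1/N$ expected gap for a fixed reward in tabular MDPs. Joshi et al. (2025) use only a reward class when $H=1$. Viano et al. (2026) show that realizing the expert's value function does not suffice offline; we instead assume that the dynamics are realizable.

**Information-Theoretic Lower Bounds for Imitation Learning.** Foster et al. (2024a) and Li et al. (2026) give $N=\Omega(\sigma_E^2\epsilon^{-2})$, with no class-size factor. Moulin et al. (2025) give an interaction lower bound for linear MDPs in which the expert's actions are not observed.

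**Table 1: Sample complexity for gap $\epsilon$.** Logarithmic factors are omitted, and $N_0=\sigma_E^2L_R\epsilon^{-2}+L_R\epsilon^{-1}$.

| Result | Demonstrations | Interaction |
|---|---|---|
| MB-AIL (Li et al., 2026) | $N_0$ | $\frac{1+\sigma^2(d_EL_P+L_R)}{\epsilon^2}+\frac{d_EL_P+L_R}{\epsilon}$ |
| **Theorem 5.1** | any $N\ge N_0$ | $\frac{\min\{\sigma_E^2,L_P/N\}d_EL_P}{\epsilon^2}+\frac{d_EL_P}{\epsilon}$ |
| **Theorem 5.2** | $N_0+L_P/\epsilon$ | $0$ |
| Lower bound (Li et al., 2026) | $\sigma_E^2\epsilon^{-2}$ | $\sigma^2L_P^2e^{-N}\epsilon^{-2}$ |
| **Lower bound (Theorem 5.7)** | $\sigma_E^2L_R\epsilon^{-2}$ | matches Theorem 5.1 when $N\ll L_P/\epsilon$ |

## 3 Preliminaries

**Time-homogeneous Episodic MDPs.** The state and action spaces $\mathcal S,\mathcal A$ are finite but arbitrarily large. The initial state $s_1$ is fixed, the true kernel is $P^\star$, and a trajectory is $\tau=(s_1,a_1,\dots,s_H,a_H)$. Policies may be randomized and history-dependent. Put

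$$\pi(\tau)=\prod_{h\le H}\pi(a_h\mid s_1,a_1,\dots,s_h),\qquad P(\tau)=\prod_{h<H}P(s_{h+1}\mid s_h,a_h).$$

The trajectory law is then the product $\pi P$. Drawing a policy at random before an episode defines another policy, whose $\pi(\tau)$ is the corresponding average.

A reward $r:\mathcal S\times\mathcal A\to[0,1]$ has return $R(\tau)=\min\{1,\sum_hr(s_h,a_h)\}$. Its mean and variance under $\pi P$ are $V^\pi_{P,r}$ and $\mathrm{VaR}^\pi_{P,r}$.

**Online Adversarial Imitation Learning.** The learner receives $N$ independent trajectories from $\pi^EP^\star$. It then plays $\pi_1,\dots,\pi_K$ for one episode each and observes no rewards. With $V_r^E=V^{\pi^E}_{P^\star,r}$, define

$$\mathrm{Gap}(\pi)=\max_{r\in\mathcal R}\big(V^E_r-V^\pi_{P^\star,r}\big),\qquad \mathrm{Regret}(K)=\max_{r\in\mathcal R}\sum_{k=1}^K\big(V_r^E-V^{\pi_k}_{P^\star,r}\big).$$

The uniform mixture of the $\pi_k$ has gap $\mathrm{Regret}(K)/K$. We set $\sigma_E^2=\max_r\mathrm{VaR}^{\pi^E}_{P^\star,r}$.

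**Definition 3.1 ($\ell_1$ eluder dimension).** Let $\mathcal G$ consist of the functions $z\mapsto\mathbb H^2(P(\cdot|z),P^\star(\cdot|z))$ on $\mathcal S\times\mathcal A$, for $P\in\mathcal P$. A sequence $z_1,\dots,z_D$ is *$\alpha$-independent* if for each $t$ some $g\in\mathcal G$ satisfies $\sum_{l<t}g(z_l)\le\alpha<g(z_t)$. Let $d_E\ge1$ bound the length of every such sequence with $\alpha\ge1/(KH)$.

**Assumption 3.2.** We have $P^\star\in\mathcal P$, and $\sum_hr(s_h,a_h)\le1$ for every $r\in\mathcal R$ on every possible trajectory.

Li et al. (2026) make both assumptions. For finite classes and $\delta\in(0,1/3)$, write

$$L_R=\log\tfrac{|\mathcal R|}\delta,\qquad L_P=\log\tfrac{|\mathcal P|}\delta,\qquad \epsilon_R=\sigma_E\sqrt{\tfrac{L_R}N}+\tfrac{L_R}N,$$

$$u=\tfrac{L_P}N,\qquad v=\min\Big\{u,\tfrac{d_EL_P}K\Big\}.$$

We assume $N\ge9L_R$, since otherwise Theorems 5.1 and 5.2 are trivial. Appendix B.5 treats infinite classes.

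## 4 Debiased Model-Based Adversarial Imitation Learning

Matching the expert's returns in an estimated model leaves a bias of first order in the model error. Our algorithm, DB-AIL, makes this bias nearly the same for the learner and the expert. It can then be measured at a cost that depends on $L_R$ alone.

> **Algorithm 1 (DB-AIL).**
> 1. Let $n=\lfloor N/2\rfloor$. From the first $n$ demonstrations, compute the sample mean $\hat m_r$ and unbiased sample variance $\hat\sigma_r^2$ of each return. Set $\hat s=\max_r\hat\sigma_r+2\sqrt{L_R/n}$ and $\hat\epsilon=3\hat s\sqrt{L_R/n}$.
> 2. If $K<N$, run Procedure A and play its output in every episode.
> 3. If $K\ge N$, run Procedure B.

**Procedure A. Offline Imitation by Forecasting.** A *forecast* is a full-support distribution $Q$ on trajectories. It factors as $Q=\pi p$, where $\pi$ is a policy and $p$ is a history-dependent kernel.

Number the coordinates $a_1,s_2,a_2,\dots,a_H$ by $i=1,\dots,2H-1$. Let $\mathcal F_i$ be their filtration and $\mathcal I$ the set of indices of states. For $r\in\mathcal R$ and $P\in\mathcal P$, define:

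- $Z_i=\mathbb E_Q[R\mid\mathcal F_i]$ and $\Delta_i=Z_i-Z_{i-1}$;
- for $i\in\mathcal I$, $b_i$ is the mean of $\Delta_i$ given $\mathcal F_{i-1}$ when the next state is drawn from $P$;
- for $i\in\mathcal I$, $\eta_i$ is the Hellinger distance between the next-state laws of $P$ and $p$.

For $i\notin\mathcal I$, set $b_i=\eta_i=0$. Put $B=\sum_ib_i$, $S=\sum_i\eta_i^2$, $f_r=(R-\hat m_r)^2$ and $\lambda=\sqrt{L_R/n}/\hat s\le1/2$. The *tests* are the following functions of $(Q,\tau)$:

$$
\begin{aligned}
T^1_r&=\exp\big(\lambda(R-\mathbb E_QR)-\lambda^2\mathrm{Var}_QR\big),&
T^2_r&=\exp\big(\tfrac12\mathbb E_Qf_r-f_r\big),\\
T^3_r&=\exp\Big(\sum_i\Delta_i^2-4\mathrm{Var}_QR\Big),&
T^4_r&=\prod_{i\in\mathcal I}(1-\lambda\Delta_i),
\end{aligned}
$$

$$T^5_{r,P}=\frac{P(\tau)}{p(\tau)}\exp\Big(\frac{B-V^\pi_{P,r}+\mathbb E_QR}{400}-S\Big).$$

Each test $T$ has a weight $W_T$. Initially it is $1/(5|\mathcal R|)$ for the first four types and $1/(5|\mathcal R||\mathcal P|)$ for the fifth. Let $\tau_1,\dots,\tau_n$ be the next $n$ demonstrations. For $t=1,\dots,n$, choose a forecast $Q_t=\pi_tp_t$, without looking at $\tau_t,\dots,\tau_n$, such that

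$$\sum_TW_T\,T(Q_t,\tau)\le(1+1/n)\sum_TW_T\quad\text{for every }\tau.\tag{2}$$

Then multiply each $W_T$ by $T(Q_t,\tau_t)$. The output is $\hat\pi=\mathrm{Unif}\{\pi_1,\dots,\pi_n\}$. Lemma B.5 shows that (2) always has a solution.

The fifth test bounds the model bias by the average of $-B$ over the demonstrations, up to $O((L_R+L_P)/N)$. The fourth controls that average without referring to any $P\in\mathcal P$.

**Procedure B. Online Imitation by Moment Matching.** Define

$$w_{P,P'}(\tau)=\frac{P(\tau)-P'(\tau)}{P(\tau)+P'(\tau)},$$

with $0/0=0$. Let $\hat{\mathbb E}$ average over all demonstrations. A law $\nu$ *matches $g$ at level $\ell$* if

$$|\mathbb E_\nu g-\hat{\mathbb E}g|\le\sqrt{2\ell\,\mathbb E_\nu g^2/N}+2\|g\|_\infty\ell/N.$$

Set $\Gamma=\{2^{-j}:0\le j\le\lceil\log_2K\rceil\}$ and $\lambda'=\sqrt{L_R/K}/\hat s$. In episode $k$, given the earlier online trajectories $\tau_1,\dots,\tau_{k-1}$, choose any pair $(\pi_k,P_k)=(\pi,P)$ with $P\in\mathcal P$ that satisfies the following for all $r\in\mathcal R$, $P',P''\in\mathcal P$ and $\gamma\in\Gamma$.

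- **(C1)** $V^\pi_{P,r}\ge\hat m_r-\hat\epsilon$ and $\mathrm{VaR}^\pi_{P,r}\le\hat s^2$.
- **(C2)** $\pi P$ matches $w_{P',P''}$ at level $2L_P$.
- **(C3)** $\pi P$ matches $R\,[w_{P',P''}]_\gamma$ at level $\ell_1=\log(|\mathcal R||\mathcal P|^2|\Gamma|/\delta)$.
- **(C4)** $\prod_{i<k}P(\tau_i)\ge e^{-L_P}\prod_{i<k}P'(\tau_i)$.
- **(C5)** $\big|\sum_{i<k}(V^{\pi_i}_{P,r}-R(\tau_i))\big|\le\lambda'\sum_{i<k}\mathrm{VaR}^{\pi_i}_{P,r}+L_R/\lambda'$.

Play $\pi_k$. If no pair qualifies, play an arbitrary policy.

## 5 Theoretical Analysis

### 5.1 Upper Bounds for DB-AIL

**Theorem 5.1.** Under Assumption 3.2, for every $K\ge1$, with probability at least $1-14\delta$, DB-AIL satisfies

$$\frac{\mathrm{Regret}(K)}K\lesssim\log^2(2KH)\left(\sigma_E\sqrt{\frac{L_R}N}+\frac{L_R}N+\sqrt{\min\Big\{\sigma_E^2,\frac{L_P}N\Big\}\,v}+v\right).$$

**Theorem 5.2.** Under Assumption 3.2, with probability at least $1-10\delta$, the offline output of Procedure A satisfies

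$$\mathrm{Gap}(\hat\pi)\lesssim\sigma_E\sqrt{\frac{L_R}N}+\frac{L_R+L_P}N.$$

Neither procedure needs to know $\sigma_E$ or $d_E$. Solving the two bounds for the sample sizes gives the following.

**Corollary 5.3.** Gap $\epsilon$ is achieved with any $N$ above a threshold of order $\tilde O(\sigma_E^2L_R\epsilon^{-2}+L_R\epsilon^{-1})$ and

$$K=\tilde O\Big(\frac{\min\{\sigma_E^2,L_P/N\}\,d_EL_P}{\epsilon^2}+\frac{d_EL_P}\epsilon\Big).$$

If also $N\ge CL_P/\epsilon$ for a large absolute constant $C$, then $K=0$ suffices.

**Remark 5.4 (Online Interaction Complexity).** The demonstration threshold is that of MB-AIL. If $L_P\lesssim L_R(1+\sigma_E^2/\epsilon)$, this order of demonstrations already makes interaction unnecessary. The condition holds for all small $\epsilon$ on every fixed instance with finite classes and $\sigma_E>0$. In contrast, (1) always asks for at least $\epsilon^{-2}$ episodes.

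**Remark 5.5 (Variance Dependence).** We have $\sigma_E\le\sigma$ when $\sigma^2$ is the maximum variance over a policy class containing the expert. A randomized expert can, however, have larger variance than every deterministic policy. The proof of Theorem 5.1 shows that the largest variance $\sigma_D^2$ of a deterministic, history-dependent policy may be added inside the minimum. For deterministic dynamics $\sigma_D=0$, so $K=\tilde O(d_EL_P/\epsilon)$ suffices for any expert.

The term $L_R/N$ disappears if a variance bound is known, as it is in the minimax problem.

**Proposition 5.6.** Suppose the classes are finite, $N\ge9L_R$, and the learner knows some $\bar\sigma\ge\sigma_E$. Then the bounds of Theorems 5.1 and 5.2 are achievable with $\sigma_E$ replaced by $\bar\sigma$ and the term $L_R/N$ deleted.

### 5.2 Minimax Lower Bounds for Imitation Learning

**Hard instance.** Let $\Theta=[A]^m$, and fix parameters $q,\xi,c_0$ and $\kappa=\xi^2/A$. The model $P_\theta$, for $\theta\in\Theta$, has $H=3$ and $A$ actions.

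- From $s_1$, every action leads to each context $x\in[m]$ with probability $q/m$, and otherwise to a goal state.
- At a context, with probability $\kappa$, the next state is a *hint*: a uniformly random subset of $\Theta$ containing $\theta$.
- If no hint occurs, action $a$ at context $x$ leads to the goal with probability $c_0+\xi\mathbb 1\{a=\theta_x\}$, and otherwise to an absorbing sink.

There is a single reward function. The goal and the hints pay $1$ and lead to the sink, and all other states pay $0$. The expert plays $\theta_x$ at $x$ and a fixed action elsewhere.

Hints separate every two models at every context. This keeps the eluder dimension independent of $m$, although each hint reveals at most one bit.

**Theorem 5.7.** Let $\bar\sigma\in[0,1/2]$, and take integers $m_R,m\ge1$, $A\ge2$, $N\ge m_R$ and $K\ge0$. Put $\bar u=\min\{1,m/N\}$ and $\bar v=\min\{\bar u,mA/K\}$. There is a family of instances with

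$$H=3,\qquad|\mathcal R|\le2^{m_R},\qquad|\mathcal P|\le A^m,\qquad d_E\le2A+1,\qquad\sigma_E\le\bar\sigma$$

such that every algorithm using $N$ demonstrations and $K$ episodes has, on some instance and with probability at least $1/7$,

$$\mathrm{Gap}(\hat\pi)\gtrsim\bar\sigma\sqrt{m_R/N}+\sqrt{\min\{\bar\sigma^2,\bar u\}\,\bar v}+\bar v.$$

**Remark 5.8.** Fix $\delta=1/100$, and consider size bounds $|\mathcal R|\ge2$ and $5\le d_E\le|\mathcal P|$. Take $m_R=\lfloor\log_2|\mathcal R|\rfloor$, $A=\lfloor(d_E-1)/2\rfloor$ and $m=\lfloor\log_A|\mathcal P|\rfloor$. Since gaps are at most $1$, Theorem 5.7 matches Proposition 5.6 up to logarithms of $d_E$, $K$ and $H$, for all $N\ge9L_R$ and all $K$.

For $K\le2N$, take $A=2$ instead. The bounds then match up to constants, and the minimax gap is

$$\Theta\Big(\bar\sigma\sqrt{\log|\mathcal R|/N}+\min\{1,\log|\mathcal P|/N\}\Big).$$

The factor $\log|\mathcal R|$ concerns the worst-case-reward criterion of Li et al. (2026). We make no such claim for a single reward fixed in advance.

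## 6 Conclusion

Demonstrations pay for the reward class at a square-root rate and for the model class at rate $1/N$. Interaction can reduce only the second cost. In the worst case, it begins to do so once $K$ exceeds roughly $d_EN$. Computational efficiency, and the remaining logarithmic factors for large $K$, are open.

## A Additional Related Works

**Forecasting and Debiasing.** Lemma B.5 is the fixed-point argument of defensive forecasting (Levin, 1976; Vovk et al., 2005; Chernov et al., 2010). Joshi et al. (2025) also process demonstrations sequentially while keeping weights on rewards. Cancelling a first-order nuisance error is the idea behind doubly robust estimation (Robins et al., 1994; Jiang and Li, 2016). The potential in Lemma B.3 is modeled on Bellman functions for the Carleson embedding theorem (see Nazarov and Treil, 1996).

**Model-based Reinforcement Learning.** Condition (C4) and its analysis follow optimistic maximum likelihood (Liu et al., 2023; Wang et al., 2024). Versions of Lemma B.1 appear in Wang et al. (2024) and Foster et al. (2024a). Lemma B.6 is a truncated form of Hellinger subadditivity (Jayram, 2009; Foster et al., 2024b), and Lemma B.7 adapts the counting argument of Russo and Van Roy (2013). Bounded likelihood comparisons such as $w_{P,P'}$ come from robust testing (Baraud, 2011; Suresh, 2021).

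## B Proof of the Upper Bounds

### B.1 Technical Lemmas

We use two standard results.

- *Bernstein's inequality.* With probability at least $1-2e^{-\ell}$, the average of $n$ independent copies of $g$ is within $\sqrt{2\ell\,\mathrm{Var}(g)/n}+2\|g\|_\infty\ell/n$ of its mean.
- *Ville's inequality.* A nonnegative supermartingale started at $1$ ever exceeds $e^\ell$ with probability at most $e^{-\ell}$.

We also use

$$e^x\le1+x+x^2\ \ (|x|\le1),\qquad e^{x-x^2}\le1+x\ \ (|x|\le\tfrac12),\qquad e^{-x}\le1-\tfrac x2\ \ (0\le x\le1).\tag{3}$$

**Lemma B.1.** If $|f|\le1$ and $\eta=\mathbb H(\mu,\nu)$, then

$$|\mathbb E_\mu f-\mathbb E_\nu f|\le2\eta\sqrt{\mathbb E_\mu f^2}+\eta^2,\qquad\mathbb E_\nu f^2\le2\mathbb E_\mu f^2+2\eta^2.$$

*Proof.* For the first claim, write $\nu-\mu=2\sqrt\mu(\sqrt\nu-\sqrt\mu)+(\sqrt\nu-\sqrt\mu)^2$ and apply Cauchy–Schwarz. For the second, use $\nu\le2\mu+2(\sqrt\nu-\sqrt\mu)^2$. ∎

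**Lemma B.2.** With probability at least $1-4\delta$,

$$\sigma_E\le\hat s\lesssim\sigma_E+\sqrt{L_R/N},\qquad\max_r|\hat m_r-V_r^E|\le\hat\epsilon\lesssim\epsilon_R.$$

*Proof.* Maurer and Pontil (2009, Theorem 10) show that, for $n\ge2$ i.i.d. variables in $[0,1]$, the sample and true standard deviations differ by at most $\sqrt{2\ell/(n-1)}$ with probability at least $1-2e^{-\ell}$. Take $\ell=L_R$ and a union bound over $r$. This gives the first claim. Bernstein's inequality and $\hat s\ge2\sqrt{L_R/n}$ give the second. ∎

### B.2 Proof of Theorem 5.2

The next lemma is the main step. Its exponent has an absolute constant in front of $B$, which is why the model class costs $L_P/N$.

**Lemma B.3.** For every forecast $Q=\pi p$, reward $r$ and model $P$,

$$\mathbb E_{\pi P}\exp\Big(\frac{B-V^\pi_{P,r}+\mathbb E_QR}{400}-S\Big)\le1.$$

*Proof.* Let $D_i=\mathbb E_{\pi P}[R\mid\mathcal F_i]-Z_i\in[-1,1]$. Then $D_0=V^\pi_{P,r}-\mathbb E_QR$, and the last $D_i$ is zero. Define

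$$\Psi_i=D_i^2+\frac{D_i^2}{1+Z_i}\in[0,2],\qquad X_i=(D_i-D_{i-1})+b_i-(\Psi_i-\Psi_{i-1}).$$

Telescoping gives $\sum_iX_i=B-D_0+\Psi_0\ge B-D_0$. It therefore suffices to prove

$$\mathbb E\,e^{X_i/400}\le e^{\eta_i^2},$$

where from now on $\mathbb E$ is the expectation under $\pi P$ given $\mathcal F_{i-1}$.

Drop the index on $\Delta_i,b_i,\eta_i$, and put

$$x=D_{i-1},\qquad\zeta=D_i-x,\qquad\rho=\frac x{1+Z_{i-1}},\qquad J=\mathbb E[\zeta^2+\rho^2\Delta^2].$$

We have $\mathbb E\Delta=b$, $\mathbb E\zeta=-b$, $|\rho|\le1$ and $|x|\le2|\rho|$. Direct expansion gives

$$\Psi_i-\Psi_{i-1}=(2x+2\rho)\zeta-\rho^2\Delta+\zeta^2+\frac{(\zeta-\rho\Delta)^2}{1+Z_i}.$$

The last two terms sum to at least $\zeta^2+(\zeta-\rho\Delta)^2/2\ge(\zeta^2+\rho^2\Delta^2)/4$. The first two have total mean at least $-7|\rho b|$, and Lemma B.1 gives $|\rho b|\le2\eta\sqrt J+\eta^2$. Hence

$$\mathbb E[\Psi_i-\Psi_{i-1}]\ge\tfrac J4-14\eta\sqrt J-7\eta^2\ge\tfrac J8-399\eta^2.$$

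Since $\mathbb E[\zeta+b]=0$, this gives $\mathbb EX_i\le399\eta^2-J/8$.

Next,

$$|\Psi_i-\Psi_{i-1}|\le2|D_i^2-x^2|+\frac{x^2|\Delta|}{(1+Z_i)(1+Z_{i-1})}\le4|\zeta|+|\rho\Delta|.$$

Therefore $\mathbb EX_i^2\le2\mathrm{Var}(\zeta)+34J\le36J$. Also $|X_i|\le4$, so (3) yields

$$\mathbb E\,e^{X_i/400}\le1+\frac{399\eta^2-J/8}{400}+\frac{36J}{400^2}\le1+\eta^2.\qquad∎$$

**Lemma B.4.** Every test is nonnegative, is continuous in $Q$, and satisfies $\mathbb E_QT(Q,\cdot)\le1$.

*Proof.* Nonnegativity is immediate, and conditional probabilities are continuous on full-support laws. The expectation bounds for $T^1$ and $T^2$ follow from (3). The product $T^4$ is the final value of a $Q$-martingale with mean $1$. Since $Q\cdot P/p=\pi P$, the bound for $T^5$ is Lemma B.3.

For $T^3$, let $Y_i=\sum_{j>i}\Delta_j^2$. Then $\mathbb E_Q[Y_i\mid\mathcal F_i]=\mathrm{Var}_Q(R\mid\mathcal F_i)\le1/4$, and

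$$e^{Y_i}-1=\sum_{j>i}(e^{\Delta_j^2}-1)e^{Y_j}\le2\sum_{j>i}\Delta_j^2e^{Y_j}.$$

Backward induction gives $\mathbb E_Q[e^{Y_i}\mid\mathcal F_i]\le1+4\mathrm{Var}_Q(R\mid\mathcal F_i)\le2$. Take $i=0$. ∎

**Lemma B.5.** Condition (2) has a solution. Consequently, every test $T$ with initial weight $W_T^0$ satisfies

$$\sum_t\log T(Q_t,\tau_t)\le1+\log(1/W_T^0).$$

*Proof.* Let $\bar T$ be the weighted average of the tests, $U$ the uniform law on trajectories, and $\alpha=1/(n+1)$. By Lemma B.4, the map

$$Q\mapsto(1-\alpha)\big[Q\,\bar T(Q,\cdot)+(1-\mathbb E_Q\bar T)U\big]+\alpha U$$

sends the compact convex set of laws $\{Q\ge\alpha U\}$ continuously into itself. At a Brouwer fixed point, $Q\ge(1-\alpha)Q\bar T$, which is (2). The final total weight is thus at most $(1+1/n)^n\le e$, and so is each individual weight. ∎

*Proof of Theorem 5.2.* Condition on the first $n$ demonstrations and assume the event of Lemma B.2. Let $B_t,S_t,b_{t,i},\Delta_{t,i}$ be evaluated at $(Q_t,\tau_t)$ with $P=P^\star$. With probability at least $1-6\delta$, the following hold for every $r$:

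$$\sum_t(V_r^E-R(\tau_t))\le n\hat\epsilon,\qquad\sum_tf_r(\tau_t)\lesssim n\hat s^2,\tag{4}$$

$$\sum_t\sum_{i\in\mathcal I}\big(\lambda\Delta_{t,i}-\lambda^2\Delta_{t,i}^2-\lambda b_{t,i}\big)\le L_R,\tag{5}$$

$$\sum_t\Big(S_t-\log\frac{P^\star(\tau_t)}{p_t(\tau_t)}\Big)\le2\log\frac1\delta.\tag{6}$$

Here (4) is Bernstein's inequality, using $\mathrm{Var}(f_r)\le\mathbb Ef_r\le\hat s^2+\hat\epsilon^2\lesssim\hat s^2$ and $L_R\le n\hat s^2$. Bounds (5) and (6) follow from Ville's inequality, because at each true transition

$$\mathbb E\,e^{\lambda\Delta-\lambda^2\Delta^2}\le1+\lambda b\le e^{\lambda b},\qquad\mathbb E\sqrt{p/P^\star}=1-\eta^2/2\le e^{-\eta^2/2}.$$

We now apply Lemma B.5 to each type of test. Test $T^2$ with (4), followed by $T^3$, gives

$$\sum_t\mathrm{Var}_{Q_t}R\le\sum_t\mathbb E_{Q_t}f_r\lesssim n\hat s^2,\qquad\sum_{t,i}\Delta_{t,i}^2\lesssim n\hat s^2.$$

Test $T^1$ then gives

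$$\sum_t\big(R(\tau_t)-\mathbb E_{Q_t}R\big)\lesssim\lambda n\hat s^2+L_R/\lambda\lesssim n\hat\epsilon.\tag{7}$$

Test $T^4$ and (3) give $\sum_t\sum_{i\in\mathcal I}(-\lambda\Delta_{t,i}-\lambda^2\Delta_{t,i}^2)\lesssim L_R$. Adding (5) and dividing by $\lambda$,

$$-\sum_tB_t\lesssim\lambda n\hat s^2+L_R/\lambda\lesssim n\hat\epsilon.\tag{8}$$

Finally, test $T^5_{r,P^\star}$ and (6) give

$$\sum_t\big(B_t-V^{\pi_t}_{P^\star,r}+\mathbb E_{Q_t}R\big)\lesssim L_R+L_P.\tag{9}$$

Add (7), (8), (9) and the first part of (4). The left sides sum to $n(V_r^E-V^{\hat\pi}_{P^\star,r})$. Dividing by $n$ proves the theorem. ∎

### B.3 Proof of Theorem 5.1

Write $z_h=(s_h,a_h)$ and $g_P(z)=\mathbb H^2(P(\cdot|z),P^\star(\cdot|z))$. Sums over $h$ run over $h<H$.

**Lemma B.6.** For every $\pi$ and $P$,

$$\mathbb H^2(\pi P,\pi P^\star)\le48\,\mathbb E_{\pi P^\star}\min\Big\{1,\sum_hg_P(z_h)\Big\}.$$

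*Proof.* Work under $\pi P^\star$. Let $x_h=g_P(z_h)/2$ and $Y=\min\{1,\sum_hx_h\}$. Let $h_0\in\{0,\dots,H-1\}$ be the largest index with $\sum_{h\le h_0}x_h\le1/2$. The event $\{h\le h_0\}$ is determined before $s_{h+1}$ is drawn. Put

$$W=\prod_{h\le h_0}\sqrt{\frac{P(s_{h+1}|z_h)}{P^\star(s_{h+1}|z_h)}},\qquad G=\prod_{h\le h_0}(1-x_h).$$

Iterated conditioning gives $\mathbb E[W/G]=1$ and $\mathbb EW^2\le1$. Also $G\ge1/2$ and $1-G\le Y$. With $c=\mathbb E[WY]$, it follows that

$$1-\mathbb EW=\mathbb E[W(1/G-1)]\le2c,\qquad\mathbb E(W-1)^2\le4c.$$

Cauchy–Schwarz gives $c\le\mathbb EY+2\sqrt{c\,\mathbb EY}$, so $c\le6\,\mathbb EY$. Since $\mathbb 1\{h_0<H-1\}\le2Y$,

$$\mathbb H^2(\pi P,\pi P^\star)\le2-2\,\mathbb E[W\mathbb 1\{h_0=H-1\}]\le8c.\qquad∎$$

**Lemma B.7.** If $g_k\in\mathcal G$ and $\sum_{i<k}\sum_hg_k(z_h^i)\le\beta$ for all $k\le K$, then

$$\sum_k\min\Big\{1,\sum_hg_k(z_h^k)\Big\}\le2+2d_E(\beta+3)\log_2(2KH).$$

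*Proof.* Consider the levels $\alpha=2^{-j}$ for $0\le j\le\lfloor\log_2(KH)\rfloor$. Values not exceeding the smallest level contribute at most $2$ in total.

At level $\alpha$, keep from each episode $k$ the first $1/\alpha$ points with $g_k(z_h^k)\in(\alpha,2\alpha]$, or all of them if there are fewer. Because each episode's sum is capped at $1$, this level contributes at most $2\alpha$ per kept point.

Process the kept points in order. Place a point from episode $k$ in the first bucket on which $g_k$ sums to at most $\alpha$. The sum of $g_k$ over all earlier kept points is at most $\beta+2$, so at most $(\beta+2)/\alpha+1$ buckets are used. Each bucket is $\alpha$-independent and therefore has at most $d_E$ points. Thus each level contributes at most $2d_E(\beta+3)$. ∎

*Proof of Theorem 5.1.* If $K<N$, then $v=u$ and Theorem 5.2 applies. Let $K\ge N$, and write

$$\phi_{i,k}=\mathbb H^2(\pi_iP_k,\pi_iP^\star),\qquad\phi_k=\phi_{k,k}.$$

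**Step 0: the good event.** By Lemma B.2 and Bernstein's inequality, $(\pi^E,P^\star)$ satisfies (C1)–(C3) with probability at least $1-8\delta$. By (3) and Ville's inequality, $P^\star$ satisfies (C5) for all $k$ with probability at least $1-2\delta$.

For each $P$, the following are supermartingales:

$$\prod_i\frac{P(\tau_i)}{P^\star(\tau_i)},\qquad\prod_i\sqrt{\frac{P(\tau_i)}{P^\star(\tau_i)}}\,e^{\mathbb H^2(\pi_iP,\pi_iP^\star)/2},\qquad\prod_i\sqrt{\frac{P(\tau_i)}{P^\star(\tau_i)}}\,e^{\sum_hg_P(z_h^i)/2}.$$

With probability at least $1-3\delta$, none of them ever exceeds $e^{L_P}$. The first shows that $P^\star$ satisfies (C4), so a qualifying pair exists in every episode. The other two, combined with (C4) for $P_k$, give

$$\sum_{i<k}\phi_{i,k}\le3L_P,\qquad\sum_{i<k}\sum_hg_{P_k}(z_h^i)\le3L_P.\tag{10}$$

Let $Y_k=\min\{1,\sum_hg_{P_k}(z_h^k)\}$. By (3) and Ville's inequality, with probability at least $1-\delta$,

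$$\sum_k\mathbb E[Y_k\mid\text{past}]\le2\sum_kY_k+2\log(1/\delta).\tag{11}$$

Assume all these events. Their total failure probability is at most $14\delta$.

**Step 1: the model error.** Lemmas B.6 and B.7, with (10) and (11), give

$$\sum_k\phi_k\lesssim d_EL_P\log(2KH).\tag{12}$$

The demonstrations give a second bound. For any $\pi$, put $\mu=\pi P_k$, $\mu'=\pi P^\star$, $w=w_{P_k,P^\star}$ and $\chi_\pi=\sum_\tau(\mu+\mu')w^2$. Since $(\mu+\mu')w=\mu-\mu'$, we have $\sum(\mu+\mu')w=0$ and $\sum(\mu-\mu')w=\chi_\pi$. Together with $\mu+\mu'\le(\sqrt\mu+\sqrt{\mu'})^2\le2(\mu+\mu')$, this gives

$$\mathbb E_\mu w=\frac{\chi_\pi}2=-\mathbb E_{\mu'}w,\qquad\mathbb H^2(\mu,\mu')\le\chi_\pi\le2\mathbb H^2(\mu,\mu').\tag{13}$$

Both $\pi_kP_k$ and $\pi^EP^\star$ match $w$, by (C2). Hence $\chi=\chi_{\pi_k}+\chi_{\pi^E}$ satisfies $\chi\lesssim\sqrt{u\chi}+u$, and so

$$\phi_k\lesssim u.\tag{14}$$

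**Step 2: the variance bound.** Fix $r$, and let $G_{i,k}=V^{\pi_i}_{P_k,r}-V^{\pi_i}_{P^\star,r}$. Condition (C1), and Lemma B.1 applied to the centered return, give

$$V_r^E-V^{\pi_k}_{P^\star,r}\le2\hat\epsilon+G_{k,k},\qquad G_{k,k}\le2\hat s\sqrt{\phi_k}+\phi_k.\tag{15}$$

For Remark 5.5, write $\pi_k$ as a mixture of deterministic policies. Values and $\mathbb H^2(\pi P_k,\pi P^\star)$ are linear in $\pi(\tau)$. Lemma B.1 for each component and Jensen's inequality then give (15) with $\sigma_D$ in place of $\hat s$.

**Step 3: all played policies have nearly the same bias.** Let $u_1=\ell_1/N$, $\gamma\in\Gamma$, $w=w_{P_k,P^\star}$ and $g=R[w]_\gamma$. We claim that for all $i\le k$,

$$|G_{i,k}-2\hat{\mathbb E}g|\lesssim\gamma u_1+(\phi_i+\phi_{i,k})/\gamma.\tag{16}$$

Put $\mu=\pi_iP_k$, $\mu'=\pi_iP^\star$, $\nu=\pi_iP_i$ and $\phi=\phi_i+\phi_{i,k}$. We have $G_{i,k}=\sum(\mu+\mu')wR$ and $|w-[w]_\gamma|\le w^2/\gamma$. By (13),

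$$|G_{i,k}-\mathbb E_\mu g-\mathbb E_{\mu'}g|\le2\phi/\gamma,\qquad\mathbb E_\mu g^2+\mathbb E_{\mu'}g^2\le2\phi.$$

Both $\mu$ and $\mu'$ are within squared Hellinger distance $2\phi$ of $\nu$. By Lemma B.1, replacing either by $\nu$ changes the mean of $g$ by $O(\phi)$, and $\mathbb E_\nu g^2\lesssim\phi$. Condition (C3) in episode $i$ now gives

$$|\mathbb E_\nu g-\hat{\mathbb E}g|\lesssim\sqrt{u_1\phi}+\gamma u_1\lesssim\gamma u_1+\phi/\gamma.$$

This proves (16).

**Step 4: the common bias is small.** Let $\hat v=(L_P+\sum_k\phi_k)/K$. By (12), (14) and $K\ge N$, we have $\hat v\lesssim v\log(2KH)$. By (10), $\sum_{i<k}(\phi_i+\phi_{i,k})\le3K\hat v$.

Lemma B.1 and (C1) give $\mathrm{VaR}^{\pi_i}_{P,r}\lesssim\hat s^2+\phi_i+\phi_{i,k}$ for $P\in\{P_k,P^\star\}$. Both models satisfy (C5), so

$$\sum_{i<k}G_{i,k}\lesssim\lambda'(k-1)\hat s^2+K\hat v+L_R/\lambda'.$$

The quantity $\hat{\mathbb E}g$ in (16) does not depend on $i$. Comparing the case $i=k$ with the average over $i<k$ gives, for $k\ge2$,

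$$G_{k,k}\lesssim\lambda'\hat s^2+\frac{L_R}{\lambda'(k-1)}+\gamma u_1+\frac1\gamma\Big(\phi_k+\frac{K\hat v}{k-1}\Big).$$

Sum over $k$, using $G_{1,1}\le1\le K\hat v$ and $\hat s\sqrt{L_R/K}\le\hat\epsilon$:

$$\frac1K\sum_kG_{k,k}\lesssim\log(2K)\big(\hat\epsilon+\gamma u_1+\hat v/\gamma\big).$$

If $u_1\le1$, then $\Gamma$ contains a point within a factor $2$ of $\min\{1,\sqrt{\hat v/u_1}\}$, and we choose it. If $u_1>1$, then $\hat s^2\lesssim u_1$ and (15) alone suffices. In both cases, together with (15),

$$\frac{\mathrm{Regret}(K)}K\lesssim\log(2K)\Big(\hat\epsilon+\sqrt{\min\{\hat s^2,u_1\}\,\hat v}+\hat v\Big).$$

Finally, $\min\{\hat s^2,u_1\}\lesssim\log(2K)\big(\min\{\sigma_E^2,u\}+L_R/N\big)$ and $\sqrt{vL_R/N}\le v+L_R/N$. The theorem follows. ∎

### B.4 Proof of Proposition 5.6

If $\bar\sigma^2\ge L_R/N$, the term $L_R/N$ is already dominated. Suppose instead that $\bar\sigma^2<L_R/N$.

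Split the demonstrations into $\lceil8L_R\rceil$ equal blocks, discarding any remainder, and let $\hat m_r$ be the median of the block means. Set $\hat s=\bar\sigma$ and $\hat\epsilon=9\bar\sigma\sqrt{L_R/N}$. Each block has at least $N/(18L_R)$ elements. By Chebyshev's inequality, its mean is within $\hat\epsilon$ of $V_r^E$ with probability at least $3/4$. By Hoeffding's inequality, all the medians are this accurate with probability at least $1-\delta$.

Run Procedure B with only (C1), (C2) and (C4). The derivations of (12), (14) and (15) use neither the other conditions nor $K\ge N$. Hence

$$\frac{\mathrm{Regret}(K)}K\lesssim\hat\epsilon+\log(2KH)(\bar\sigma\sqrt v+v),\qquad\mathrm{Gap}(\pi_1)\lesssim\hat\epsilon+\bar\sigma\sqrt u+u,$$

and $\pi_1$ is computed offline. If $\bar\sigma^2\le u$, these imply the claimed bounds. Otherwise $v\le u<L_R/N$, so both square-root terms are at most $\hat\epsilon$. ∎

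### B.5 Upper Bounds under General Function Approximation

Let $\alpha=1/(H\max\{N,K\})$. Theorems 5.1 and 5.2 extend to infinite classes with three changes:

- $|\mathcal R|$ becomes the sup-norm covering number at scale $1/(NH)$;
- $|\mathcal P|$ becomes the sup-norm bracketing number at scale $\alpha/|\mathcal S|$;
- the failure probability is multiplied by $e^2$.

*Proof.* Replace $\mathcal R$ by a cover contained in it. This changes gaps by at most $2/N$.

Normalize the upper end of each nonempty bracket to a kernel $\tilde P$, and run the algorithm on these kernels. Every $P$ in the bracket satisfies $P\le(1+\alpha)\tilde P$. At each state-action pair, the two therefore have total variation distance at most $\alpha$ and squared Hellinger distance at most $2\alpha$.

Let $\tilde P^\star$ come from the bracket containing $P^\star$. The law of all data under $P^\star$ is at most $(1+\alpha)^{H(N+K)}\le e^2$ times its law under $\tilde P^\star$. So we may carry out the finite-class analysis under $\tilde P^\star$. Values change by at most $1/N$, and $\sigma_E^2$ increases by at most $1/N$. The bounds absorb both changes.

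The eluder dimension enters only through Lemma B.7. There, replace each $\tilde P_k$ by a member of $\mathcal P$ from its bracket, and $\tilde P^\star$ by $P^\star$. The old and new squared one-step distances are each at most twice the other plus $16\alpha$. The additive terms total at most $16$ over $K$ episodes, so (12) still holds. ∎

## C Proof of the Lower Bounds

We construct two families and use the one that gives the larger bound. In both, $\theta$ is drawn uniformly, and $\hat\pi(a|x)$ is the output's action probability at context $x$, averaged over its irrelevant first action.

In each family, the gap is at least a stated multiple of a variable $F\in[0,1]$ with $\mathbb EF\ge1/4$. This implies $\mathbb P(F\ge1/8)\ge1/7$, and hence the same inequality for some fixed $\theta$.

### C.1 Lower Bound for Reward Accuracy

There is one known model. It moves from $s_1$ to a uniform context $x\in[m_R]$ and then to a sink. There are two actions. For $y\in\{1,2\}^{m_R}$, let $r_y(x,a)=2\bar\sigma\mathbb 1\{a=y_x\}$, with zero reward elsewhere. Every return has variance at most $\bar\sigma^2$.

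For $\theta\in\{1,2\}^{m_R}$, the expert plays $\theta_x$ with probability $1/2+b$, where $b=\frac18\sqrt{m_R/N}$. Let $F$ be the fraction of contexts at which the more likely action of $\hat\pi$, with ties broken arbitrarily, differs from $\theta_x$. Then

$$\mathrm{Gap}(\hat\pi)=\frac{2\bar\sigma}{m_R}\sum_x|\hat\pi(1|x)-\pi^E(1|x)|\ge2\bar\sigma bF.$$

Given the demonstrations, interaction carries no information about $\theta$. Changing one coordinate of $\theta$ changes the law of the demonstrations by KL divergence

$$\frac N{m_R}\,2b\log\frac{1+2b}{1-2b}\le\frac{16Nb^2}{m_R}=\frac14.$$

By Pinsker's inequality the total variation distance is below $1/2$, so each coordinate is guessed wrongly with probability at least $1/4$. Thus $\mathbb EF\ge1/4$, which gives the term $\bar\sigma\sqrt{m_R/N}$.

### C.2 Lower Bound for Model Accuracy

Use the instance of Section 5.2. Let $s^2=\min\{\bar\sigma^2,\bar u\}$, and choose the parameters as follows.

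- **Case (a), $\bar v\ge s^2$.** Set $c_0=0$, $\xi=1$ and $q=\bar v/800$. The expert always earns $1$, so $\sigma_E=0$.
- **Case (b), $\bar v<s^2$.** Set $c_0=1/2$, $\xi^2=\bar v/(16s^2)$ and $q=s^2/800$. The expert fails with probability at most $q$, so $\sigma_E^2\le q\le\bar\sigma^2$.

In both cases $\kappa\le1/2$. With $F=\frac1m\sum_x(1-\hat\pi(\theta_x|x))$,

$$\mathrm{Gap}(\hat\pi)=q(1-\kappa)\xi F\gtrsim(s\sqrt{\bar v}+\bar v)F.$$

**Lemma C.1.** This family has $d_E\le2A+1$.

*Proof.* Two distinct hint distributions have squared Hellinger distance $1$. The Bernoulli laws with means $c_0$ and $c_0+\xi$ have squared distance at most $2\xi^2$. So every nonzero $g\in\mathcal G$ lies in $[\kappa,(2A+1)\kappa]$ at all context-action pairs and vanishes elsewhere.

An independent sequence of length $D$ therefore consists of context-action pairs. The witness for its last point gives $(D-1)\kappa<(2A+1)\kappa$. ∎

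Let $n_0=\lfloor100Kq/m\rfloor$. By a *bandit* we mean $A$ Bernoulli arms, of which one uniformly random arm has mean $c_0+\xi$ and the rest have mean $c_0$.

**Lemma C.2.** Suppose a learner pulls each of at most $m$ independent bandits at most $n_0$ times, in any adaptive order, and then guesses their special arms. The number $Y$ of correct guesses satisfies $\mathbb E\,2^Y\le(13/8)^m$.

*Proof.* First take one bandit. Let $n_a$ be the expected number of pulls of arm $a$ when all means equal $c_0$. Making $a$ special changes the law of the observations, in total variation, by at most $n_a$ in case (a). In case (b) the change is at most $\sqrt{2\xi^2n_a}$, by Pinsker's inequality and $\mathrm{KL}(\tfrac12\|\tfrac12+\xi)\le4\xi^2$.

The averages over $a$ are at most $n_0/A$ and $\sqrt{2\xi^2n_0/A}$, respectively. Since $K\bar v\le mA$, each is at most $1/8$ in its case. Every strategy thus succeeds with probability at most $1/A+1/8\le5/8$.

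For several bandits, let $U_x$ be the largest conditional expectation of $2^{\mathbb 1\{\text{correct}\}}$ achievable on bandit $x$ alone, given its history and remaining budget. Initially $U_x\le13/8$. The posterior is a product over bandits. A pull of $x$ changes only $U_x$, and does not increase it in conditional expectation. Hence $\prod_xU_x$ is a supermartingale. Its final value bounds the conditional expectation of $2^Y$. ∎

### C.3 Proof of Theorem 5.7

It remains to show that $\mathbb EF\ge1/4$ in the second family. Draw a guess from $\hat\pi(\cdot|x)$ at each context. The expected number of correct guesses is $m(1-\mathbb EF)$.

For each demonstration and episode, draw in advance its second state and whether a hint occurs. This *schedule* is independent of $\theta$ and is unaffected by actions. Call a context *exposed* if it appears in a demonstration or in more than $n_0$ episodes. Let $M$ be the number of hints. Then

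$$\mathbb E[\#\text{exposed}]\le Nq+\frac{Kq}{n_0+1}\le\frac m{800}+\frac m{100},\qquad\mathbb EM=(N+K)q\kappa\le\frac m{400}.$$

Condition on the schedule and on $\theta$ at the exposed contexts. Let $Y$ count the correct guesses at the other contexts. Consider the experiment in which every hint is replaced by an independent uniform subset of $\Theta$. In that experiment Lemma C.2 applies to the unexposed contexts.

The true conditional law is at most $2^M$ times the law of this experiment. So the true conditional expectation of $2^Y$ is at most $2^M(13/8)^m$. Jensen's inequality gives $\mathbb EY\le\mathbb EM+m\log_2(13/8)$. Therefore

$$1-\mathbb EF\le\frac1{800}+\frac1{100}+\frac1{400}+\log_2\frac{13}8<\frac34.$$

This gives the terms $\sqrt{\min\{\bar\sigma^2,\bar u\}\,\bar v}+\bar v$. The larger of the two families' bounds is at least half their sum, which completes the proof. ∎
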